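# A CHROMATIC CRITERION FOR NONMONOTONE FILTER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-type nonmonotone filter compares a trial point with the largest constraint violation and the largest objective value in windows of earlier iterates. We ask how much feasibility such a test guarantees. Suppose that the windows are fixed in advance and that all tests are retained. Then the violations along every bounded accepted sequence satisfy $\liminf h_k\le(1-\gamma)^{\chi-1}\limsup h_k$, where $\gamma$ is the filter margin and $\chi$ is a chromatic number of the windows. The bound is attained. Under standard assumptions, a line search SQP algorithm with this filter has a KKT accumulation point in every infinite run if and only if $\chi=\infty$. If the windows contain the newest iterate and the filter test avoids the Maratos effect, then bounded memory, or a bounded number of new tests per iteration, makes $\chi$ finite. One random window per iteration removes this obstruction almost surely. Finally, we give a convex problem on which the QP-free algorithm of Su and Ren, run with exact Hessians, stays infeasible from an open set of starting points.

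2010 *Mathematics Subject Classification:* 90C30; 65K05; 05C15

*Keywords:* inequality constrained optimization, nonmonotone filter, global convergence, chromatic number, Maratos effect

## 1. Introduction

We study the inequality constrained problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\ i=1,\dots,m, \tag{1.1}$$

in which $f,g_i\colon R^n\to R$ are of class $C^2$. Its constraint violation is $h(x)=\sum_i\max\{g_i(x),0\}$.

Fletcher and Leyffer [4] introduced filters to globalize sequential quadratic programming (SQP) without a penalty parameter. In the version of [2, 5], a trial pair $(h,f)$ must satisfy $h\le(1-\gamma)h_j$ or $f\le f_j-\gamma h$ for every stored pair $(h_j,f_j)$. The basic lemma of the theory says that $h_j\to0$ along any bounded infinite sequence of stored pairs. Old pairs are needed, since comparison with the current point alone permits cycling [18].

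This filter may reject superlinear steps, which is known as the Maratos effect, and several nonmonotone filters have been proposed. Gould and Toint [8] measured progress by dominated area. Shen, Leyffer and Fletcher [15] allowed a trial point to fail against a fixed number of entries. Gould, Loh and Robinson [7] used a watchdog strategy. Other relaxations appear in [10, 16], and the related funnel methods are treated in [12]. In their QP-free method, Su and Ren [17] applied the device of Grippo, Lampariello and Lucidi [9] to each coordinate: $h_j$ and $f_j$ are replaced by their maxima over recent iterates.

Each of these papers analyzes one particular test. The construction in [17] suggests a more general question. *If the two maxima are taken over arbitrary windows, how much feasibility does the filter still guarantee?* We know of no earlier treatment of this question. We answer it for all windows that are fixed in advance and whose tests are retained. Our results are the following.

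(1) The worst ratio $\liminf h_k/\limsup h_k$ over bounded accepted sequences is exactly $(1-\gamma)^{\chi-1}$, where $\chi$ is a chromatic number of the windows. We also characterize the windows that force $h_k\to0$ (Theorem 1). This contains the classical lemma and its analogue for the counting test of [15].

(2) Under standard assumptions, a line search filter SQP algorithm is globally convergent if and only if $\chi=\infty$ (Theorem 2).

(3) Suppose that all windows contain the newest entry. Shift-invariant filters with bounded memory then fall into three explicit classes (Theorem 3). If the filter avoids the Maratos effect and adds at most $r$ tests per iteration, then $\chi\le r+1$, and this is sharp (Theorem 4). A single random test per iteration is nevertheless enough almost surely (Theorem 5).

(4) The filter of [17] has $\chi=2$. Lemma 7 and Theorem 1 of that paper fail on a convex problem in two variables (Theorem 6).

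Section 2 defines the filters and the algorithm. Section 3 treats global convergence and Section 4 the Maratos effect. Section 5 contains examples.

## 2. The algorithm

Fix $\gamma\in(0,1)$ and put $\beta=1-\gamma$. A filter method records a sequence of *entries* $z_j=(h_j,f_j)\in[0,\infty)\times R$, $j\in\mathbb N=\{1,2,\dots\}$.

**Definition 1.** A *clause* is a triple $(j,E,F)$, where the *windows* $E$ and $F$ are nonempty subsets of $\{1,\dots,j\}$. We say that it is created at time $j$. A pair $(h,f)$ *passes* the clause if

$$h\le\beta\max_{i\in E}h_i\qquad\text{or}\qquad f\le\max_{i\in F}f_i-\gamma h. \tag{2.1}$$

A *rule* $\mathcal R$ is a set of clauses.

**Definition 2.** The filter $\mathscr F_j$ consists of the clauses of $\mathcal R$ created at times at most $j$. A pair is *acceptable* to $\mathscr F_j$ if it passes all of them, and a point $x$ is acceptable if $(h(x),f(x))$ is. An infinite sequence $\{z_k\}$ is *admissible* if it is bounded and each $z_k$ is acceptable to $\mathscr F_{k-1}$.

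The monotone filter has $E=F=\{j\}$. The test of [15], which tolerates failure against $M\ge1$ entries, has all the clauses with $E=F$, $|E|=M+1$ and $\max E=j$. We read the maxima in Definition 6 of [17] in the usual way [9], as running over the latest $\min\{j,M\}$ iterates, with $M\ge2$. This gives $E=F=T_j$, where

$$T_j=\{\max\{1,j-M+1\},\dots,j\}.$$

*Remark 1.* Consider any condition built with "and" and "or" from the comparisons $h\le\beta h_i$ and $f\le f_i-\gamma h$, $i\le j$. Suppose that the formula is true when all comparisons of the first kind are true, and also when all of the second kind are. Its conjunctive normal form is then a finite set of clauses. So Definition 1 covers all such conditions.

The following quantity depends only on the windows.

**Definition 3.** A clause is *$N$-late* if $\min(E\cup F)\ge N$. A *coloring* of $\mathcal R$ is a map $c\colon\mathbb N\to\mathbb Z$ with finitely many values such that, for some $N$,

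$$\min_{i\in E}c(i)<\max_{i\in F}c(i)\quad\text{for every $N$-late clause }(j,E,F)\in\mathcal R. \tag{2.2}$$

The *chromatic number* $\chi=\chi(\mathcal R)$ is the least number of values of a coloring. If no coloring exists, then $\chi=\infty$.

When $E=F$, condition (2.2) says that $c$ is not constant on $E$. In that case $\chi$ is the ordinary chromatic number of the hypergraph of windows, with finitely many initial indices disregarded.

We use these filters in a basic line search method. Its division into $f$-iterations and $h$-iterations follows [5, 18]. Write $g=(g_1,\dots,g_m)^T$ and consider the subproblem

$$\min_d\ \nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{subject to}\quad g(x^k)+\nabla g(x^k)^Td\le0. \tag{2.3}$$

**Algorithm A.**

**Step 1.** Choose a rule $\mathcal R$, a point $x^1$ and $t,\sigma\in(0,1)$. Set $k=1$ and $j=0$.

**Step 2.** Choose a symmetric positive definite $H_k$. Compute the solution $d^k$ of (2.3) and a multiplier $\lambda^k$. If $d^k=0$, stop. Put $\Delta_k=-\nabla f(x^k)^Td^k$. If $\Delta_k<\gamma h(x^k)$, go to Step 4.

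**Step 3** ($f$-iteration). Let $\alpha_k$ be the first $\alpha$ among $1,t,t^2,\dots$ such that $x^k+\alpha d^k$ is acceptable to $\mathscr F_j$ and $f(x^k+\alpha d^k)\le f(x^k)-\sigma\alpha\Delta_k$. Set $x^{k+1}=x^k+\alpha_kd^k$ and go to Step 5.

**Step 4** ($h$-iteration). Increase $j$ by one and record $z_j=(h(x^k),f(x^k))$. If $x^k+d^k$ is acceptable to $\mathscr F_j$, take it as $x^{k+1}$. Otherwise let $x^{k+1}$ be any acceptable point supplied by a restoration procedure, and stop if none is found.

**Step 5.** Increase $k$ by one and go to Step 2.

## 3. Global convergence

We first study admissible sequences, however they are generated. We then apply the results to infinite runs of Algorithm A under the following assumptions.

**Assumption 1.** The sequence $\{x^k\}$ is bounded.

**Assumption 2.** The subproblems (2.3) are feasible, and $\{\lambda^k\}$ is bounded.

**Assumption 3.** The eigenvalues of all $H_k$ lie in an interval $[b_1,b_2]\subset(0,\infty)$.

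The first lemma adapts the classical filter argument of [2, 5].

**Lemma 1.** *Let $\{z_k\}$ be admissible, let $s>0$, and suppose that $S=\{k\mid h_k>\beta s\}$ is infinite. Then there is $N$ such that every $N$-late clause with $F\subseteq S$ satisfies $\max_{i\in E}h_i>s$.*

*Proof.* Put $\bar f=\limsup_{k\in S}f_k$ and $\varepsilon=\gamma\beta s/2$. Choose $N$ such that $f_i<\bar f+\varepsilon$ for all $i\in S$ with $i\ge N$. Given an $N$-late clause $(j,E,F)$ with $F\subseteq S$, take $k\in S$ with $k>j$ and $f_k>\bar f-\varepsilon$. Then

$$f_k+\gamma h_k>\bar f+\varepsilon>\max_{i\in F}f_i.$$

So $z_k$ satisfies the first inequality of (2.1), and $\beta s<h_k\le\beta\max_{i\in E}h_i$. □

**Lemma 2.** *Let $\{z_k\}$ be admissible, and let $a>0$ and $q\in\mathbb N$ satisfy*

$$\beta a<\limsup h_k<a,\qquad \beta^qa<\liminf h_k. \tag{3.1}$$

*For large $k$ define $c(k)\in\{0,\dots,q-1\}$ by $\beta^{c(k)+1}a<h_k\le\beta^{c(k)}a$, and put $c(k)=0$ for the remaining $k$. Then $c$ is a coloring.*

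*Proof.* Apply Lemma 1 with $s=\beta^la$ for $l=0,\dots,q-1$. Each of the sets $S$ is infinite by (3.1). Take a sufficiently late clause and let $l=\max_Fc$. Then $h_i>\beta^{l+1}a$ for all $i\in F$. Hence $\max_Eh_i>\beta^la$, which means that $\min_Ec<l$. □

**Lemma 3.** *Let $z_k=(h_k,-h_k)$, with $0\le h_k\le1$, be given for $k\ge N$. Suppose that each $z_k$ passes all $N$-late clauses created before time $k$. Setting $h_i=f_i=\beta^{i-N}$ for $i<N$ then gives an admissible sequence.*

*Proof.* For $i<N$ and $k>i$ we have $h_k\le\beta h_i$ and

$$f_k+\gamma h_k\le(1+\gamma)h_k\le(1-\gamma^2)h_i\le f_i.$$

So $z_k$ passes every clause that has such an index $i$ in either window. □

**Theorem 1.** *Let $\mathcal R$ be a rule with chromatic number $\chi$, and put $\beta^\infty=0$.*

(a) *Every admissible sequence satisfies*

$$\liminf_{k\to\infty}h_k\le\beta^{\chi-1}\limsup_{k\to\infty}h_k .$$

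(b) *If $\chi<\infty$, there is an admissible sequence with $\limsup h_k=1$ and $\inf h_k=\liminf h_k=\beta^{\chi-1}$.*

(c) *All admissible sequences satisfy $h_k\to0$ if and only if, for every infinite $S\subseteq\mathbb N$ and every $N$, some $N$-late clause of $\mathcal R$ has $F\subseteq S$.*

*Proof.* (a) Suppose that $\liminf h_k>\beta^q\limsup h_k$ for some $q\in\mathbb N$. Then (3.1) holds for $a$ slightly larger than $\limsup h_k$, and Lemma 2 gives $\chi\le q$. If $2\le\chi<\infty$, the claim follows by taking $q=\chi-1$. If $\chi=\infty$, it follows by letting $q\to\infty$. The case $\chi=1$ is trivial.

(b) Take a coloring with $\chi$ values, with $N$ as in (2.2), and rename its values $0,\dots,\chi-1$ in increasing order. Each value occurs infinitely often, since otherwise we could increase $N$ and omit it. For $k\ge N$ put $h_k=\beta^{c(k)}$ and $f_k=-h_k$.

Let $(j,E,F)$ be $N$-late and let $k>j$. If $c(k)>\min_Ec$, then $h_k\le\beta\max_Eh_i$. Otherwise (2.2) gives $i\in F$ with $c(i)>c(k)$, and

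$$f_k+\gamma h_k=-\beta h_k\le-h_i=f_i.$$

In both cases $z_k$ passes the clause. Now apply Lemma 3.

(c) Suppose that an admissible sequence has $\limsup h_k>0$. Choose $s$ with $\beta s<\limsup h_k<s$, and let $S$ be as in Lemma 1. Since $h_i<s$ for large $i$, no sufficiently late clause has $F\subseteq S$.

Conversely, suppose that $S$ is infinite and no $N$-late clause has $F\subseteq S$. For $k\ge N$ put $z_k=(1,-1)$ if $k\in S$, and $z_k=(0,0)$ otherwise. The pair $(0,0)$ passes every clause. The pair $(1,-1)$ passes every $N$-late clause, because $\max_Ff_i=0$. Lemma 3 gives an admissible sequence with $\limsup h_k=1$. □

*Remark 2.* Admissibility is preserved when all entries are multiplied by a positive constant. So an additional upper bound on $h$ does not improve the ratio in Theorem 1. The sequences constructed in the proof also remain accepted if old clauses are discarded.

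The next lemma shows that the sequences in part (b) are produced by full SQP steps on one fixed convex problem,

$$\min y\quad\text{subject to}\quad g(u,y)=\|u\|^2-y\le0,\qquad (u,y)\in R^2\times R. \tag{3.2}$$

**Lemma 4.** *Let $\{(a_k,p_k)\}$ be a bounded sequence in $R^2$ with $\inf a_k>0$. For problem (3.2) there are constants $C,\lambda>0$, a bounded sequence $\{x^k\}$ and matrices $H_k$ satisfying Assumption 3 such that*

$$h(x^k)=a_k,\qquad f(x^k)=p_k+C,$$

*and $d^k=x^{k+1}-x^k\neq0$ solves (2.3) with multiplier $\lambda$.*

*Proof.* Put $R_k=(C+a_k+p_k)^{1/2}$. If $C$ is large enough, then

$$|R_{k+1}-R_k|\le\sqrt{a_{k+1}}\le R_k+R_{k+1}\quad\text{for all }k.$$

We can therefore choose $u^k\in R^2$ successively with $\|u^k\|=R_k$ and $\|u^{k+1}-u^k\|^2=a_{k+1}$. Let $x^k=(u^k,p_k+C)$. Then $g(x^k)=a_k$ and

$$g(x^k)+\nabla g(x^k)^Td^k=g(x^{k+1})-\|u^{k+1}-u^k\|^2=0 .$$

Put $w^k=-\nabla f(x^k)-\lambda\nabla g(x^k)$. If $\lambda$ is large enough, then

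$$(w^k)^Td^k=p_k-p_{k+1}+\lambda a_k\ge1\quad\text{for all }k.$$

The BFGS matrix

$$H_k=I-\frac{d^k(d^k)^T}{(d^k)^Td^k}+\frac{w^k(w^k)^T}{(w^k)^Td^k}$$

is positive definite and satisfies $H_kd^k=w^k$. Hence $d^k$ solves (2.3) with multiplier $\lambda$. The pairs $(d^k,w^k)$ lie in a compact subset of $\{(d,w)\mid w^Td\ge1\}$, so Assumption 3 follows by continuity. □

We turn to Algorithm A. The optimality conditions of (2.3) are its constraints together with

$$\nabla f(x^k)+H_kd^k+\nabla g(x^k)\lambda^k=0,\quad \lambda^k\ge0,\quad (\lambda^k)^T\big(g(x^k)+\nabla g(x^k)^Td^k\big)=0. \tag{3.3}$$

Under Assumptions 1–3 they show that $\{d^k\}$ is bounded and that

$$\Delta_k=(d^k)^TH_kd^k-(\lambda^k)^Tg(x^k)\ge b_1\|d^k\|^2-\|\lambda^k\|_\infty h(x^k). \tag{3.4}$$

In particular, every recorded entry has $h_j>0$, and $\Delta_k>0$ in every $f$-iteration.

**Lemma 5.** *Under Assumptions 1–3 the loop in Step 3 is finite. There is $C>0$, independent of $k$, such that*

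$$\alpha_k\ge\min\{1,\ t\tau_j/C,\ t(1-\sigma)\Delta_k/C\},\qquad\text{where }\tau_j=\beta\min\{1,h_1,\dots,h_j\}.$$

*Proof.* By Taylor's formula and the constraints of (2.3), there is $C>0$ such that for $0\le\alpha\le1$,

$$f(x^k+\alpha d^k)\le f(x^k)-\alpha\Delta_k+C\alpha^2,\qquad h(x^k+\alpha d^k)\le(1-\alpha)h(x^k)+C\alpha^2 .$$

Let $C\alpha\le\min\{\tau_j,(1-\sigma)\Delta_k\}$. Then the decrease condition of Step 3 holds, and $h(x^k+\alpha d^k)\le\max\{h(x^k),\tau_j\}$. If this violation is at most $\tau_j$, the trial point passes all clauses. Otherwise its values of $h$ and $f$ do not exceed those of $x^k$. Since $x^k$ is acceptable to $\mathscr F_j$, so is the trial point. □

**Theorem 2.** *For a rule $\mathcal R$, the following statements are equivalent.*

(a) $\chi(\mathcal R)=\infty$.

(b) *For every problem (1.1), every infinite run of Algorithm A that satisfies Assumptions 1–3 has a KKT accumulation point.*

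*If $\chi(\mathcal R)<\infty$, then on problem (3.2) there is a run satisfying these assumptions in which all steps are full steps and $\inf h(x^k)>0$.*

*Proof.* Let $\chi=\infty$. We first find a subsequence along which $h(x^k)\to0$ and $\limsup\Delta_k\le0$.

Case I: there are infinitely many $h$-iterations. The entries form an admissible sequence, so $\liminf h_j=0$ by Theorem 1. At these iterations $\Delta_k<\gamma h(x^k)$, and the subsequence exists.

Case II: there are finitely many $h$-iterations. Eventually $j$ is constant and $f$ decreases by at least $\sigma\alpha_k\Delta_k$ at each iteration. Thus $\alpha_k\Delta_k\to0$. Lemma 5 gives $\Delta_k\to0$, and $h(x^k)\le\Delta_k/\gamma\to0$.

By (3.4), $d^k\to0$ along the subsequence. Pass to a further subsequence on which $(x^k,\lambda^k)$ converges. The limit is feasible, and it is a KKT pair by (3.3).

Now let $\chi<\infty$, and take $\{z_j\}$ from Theorem 1(b). Put $h'=\beta\inf h_j$, $f'=\sup f_j+\gamma h'$ and $z'=(h',f')$. Apply Lemma 4 to the sequence $z_1,z',z_2,z',\dots$. The constant added to the objective values affects none of the tests. We check that the resulting points form a run of Algorithm A.

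At $k=2j-1$ we have $\Delta_k=f_j-f'<0$, so $z_j$ is recorded. The next pair $z'$ passes every clause by the choice of $h'$. At $k=2j$ we have $\Delta_k=f'-f_{j+1}\ge\gamma h'$, so this is an $f$-iteration. The full step satisfies the decrease condition because the objective is linear. It is acceptable to $\mathscr F_j$ because $\{z_j\}$ is admissible. Finally, $h(x^k)\ge h'>0$ for all $k$. □

For rules with bounded memory, the criterion can be made explicit.

**Definition 4.** A rule is *anchored* if $j\in E\cap F$ for all its clauses. It has *memory $M$* if $E\cup F\subseteq T_j$ for all its clauses. A rule with memory $M$ is *stationary* if, for $j\ge M$, the clauses created at time $j+1$ are those created at time $j$, shifted by one.

Anchoring ensures that the two maxima in a new clause are at least the values at the newest entry.

**Theorem 3.** *Let $\mathcal R$ be anchored and stationary with memory $M\ge2$, and consider its clauses with $j\ge M$.*

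(a) *If one of them has $F=\{j\}$, then $h_k\to0$ along every admissible sequence.*

(b) *If none has $F=\{j\}$ but one has $E=\{j\}$, then every admissible sequence has $\liminf h_k=0$, and some admissible sequence has $\limsup h_k>0$.*

(c) *Otherwise $\chi\le2M-2$, and this bound is attained for each $M$.*

*Proof.* Part (a) follows from Theorem 1(c) and stationarity.

For (b), suppose that $c$ is a coloring. Choose a large $j$ at which $c$ takes the largest value that it takes infinitely often. The clause with $E=\{j\}$ violates (2.2), so $\chi=\infty$. On the other hand, no window $F$ of a clause with $j\ge M$ consists of multiples of $M$. Now use Theorem 1(a) and (c).

For (c), put $K=M-1$ and let $c$ repeat the word

$$1,2,\dots,K,-1,-2,\dots,-K.$$

Each value is larger than all $K$ preceding values or smaller than all of them. Both windows contain $j$ and an earlier index. In the first case $\min_Ec<c(j)\le\max_Fc$, and in the second $\min_Ec\le c(j)<\max_Fc$. Hence $\chi\le2K$.

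For sharpness, take all clauses $(j,\{j-\ell,j\},\{j-\ell',j\})$ with $1\le\ell,\ell'\le K<j$. In any coloring and for large $j$, the value $c(j)$ is strictly above or strictly below all its $K$ predecessors. Choose a large $j$ as in (b). None of $c(j+1),\dots,c(j+K)$ exceeds $c(j)$. These values therefore decrease strictly, and they lie below the $K$ distinct values $c(j-K+1),\dots,c(j)$. So $2K$ values are needed. □

## 4. The Maratos effect

In this section, up to Theorem 5, every iterate is an entry, as in [17]. Thus $z_k=(h(x^k),f(x^k))$. We ask when the filter accepts superlinear steps. This is a property of the test (2.1) alone; a separate decrease condition, such as the one in Step 3, may still reject them.

**Definition 5.** Let $(x^*,\lambda^*)$ be a KKT pair of (1.1), and let $f^*=f(x^*)$. A sequence $x^k\to x^*$ is *fast* if the following conditions hold.

(i) There are $\kappa,\pi>0$ with $f(x)-f^*+\pi h(x)\ge\kappa\|x-x^*\|^2$ near $x^*$.

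(ii) The errors $\varepsilon_k=\|x^k-x^*\|$ satisfy $\varepsilon_{k+1}=o(\varepsilon_k)$.

(iii) For large $k$, $g_i(x^k)+\nabla g_i(x^k)^T(x^{k+1}-x^k)\le0$ for all $i$, with equality if $\lambda_i^*>0$.

(iv) No iterate is feasible with $f(x^k)\le f^*$.

A rule *avoids the Maratos effect* if, for every problem and every fast sequence, $z_k$ is acceptable to $\mathscr F_{k-1}$ for all large $k$.

Conditions (i)–(iii) describe full SQP steps near a regular solution. Condition (iv) sets aside a different phenomenon, namely rejection by an earlier feasible point that is at least as good as $x^*$.

Call a clause $(j,E,F)$ *shielded* if $E\cap F$ contains an index smaller than $j$. The next lemma uses the known comparison across two steps, which goes back to [1, 13]; see also [15].

**Lemma 6.** *An anchored rule in which all but finitely many clauses are shielded avoids the Maratos effect.*

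*Proof.* Take a fast sequence. Say that $i<k$ *blocks* $k$ if $h_k>\beta h_i$ and $f_k>f_i-\gamma h_k$. By (ii), (iii) and Taylor's formula, both $h_k$ and $(\lambda^*)^Tg(x^k)$ are $O(\varepsilon_{k-1}^2)$. Since $f+(\lambda^*)^Tg$ is stationary at $x^*$, also $f_k-f^*=O(\varepsilon_{k-1}^2)$. If a large index $i$ blocks $k$, then

$$\kappa\varepsilon_i^2\le f_i-f^*+\pi h_i\le f_k-f^*+(\gamma+\pi/\beta)h_k\le C\varepsilon_{k-1}^2 ,$$

with $C$ independent of $i$ and $k$. By (ii), there is $N$ such that this is impossible for $N\le i\le k-2$.

Each $i<N$ has $h_i>0$ or $f_i>f^*$ by (iv), so it blocks only finitely many $k$. Thus, for large $k$, no index $i\le k-2$ blocks $k$. For large $k$, every clause of $\mathscr F_{k-1}$ has such an index in $E\cap F$, and so $z_k$ passes it. □

**Lemma 7.** *If an anchored rule avoids the Maratos effect, then for some $N$ all its $N$-late clauses are shielded.*

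*Proof.* Suppose not. Then there are clauses $(j_l,E_l,F_l)$, $l\ge1$, such that $E_l\cap F_l=\{j_l\}$ and the $l$th clause is $(j_{l-1}+2)$-late, where $j_0=0$.

For $x=(u,y)\in R^3\times R^2$ put

$$p_1(u)=u_2^2+u_3^2,\qquad p_2(u)=-4u_3^2,\qquad g_i=p_i(u)-y_i,\qquad f=\|u\|^2-g_1-g_2 .$$

The origin is a KKT point with multiplier $(1,1)$. Condition (i) holds because

$$f+2h=\|u\|^2+|g_1|+|g_2|,\qquad \|y\|\le|g_1|+|g_2|+5\|u\|^2.$$

Let $e_1,e_2,e_3$ be the coordinate vectors of $R^3$. Set $v^k=e_2$ if $k\in F_l\setminus\{j_l\}$ for some $l$, set $v^k=e_3$ if $k=j_l+1$ for some $l$, and set $v^k=e_1$ otherwise. With $s_k=2^{-2^k}$, define $x^k=(u^k,y^k)$ by

$$u^k=\sum_{i\ge k}s_iv^{i+1},\qquad g_i(x^k)=s_{k-1}^2\,p_i(v^k)\quad(i=1,2).$$

Then $g_i(x^{k+1})=p_i(u^{k+1}-u^k)$, so (iii) holds with equality. Moreover, $s_k^2\le\|u^k\|^2<2s_k^2$ and $y^k=O(s_k)$, so the convergence is quadratic. The entries are

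$$z_k=\begin{cases}(0,\ \|u^k\|^2),&v^k=e_1;\\ (s_{k-1}^2,\ \|u^k\|^2-s_{k-1}^2),&v^k=e_2;\\ (s_{k-1}^2,\ \|u^k\|^2+3s_{k-1}^2),&v^k=e_3.\end{cases}$$

Hence (iv) holds and the sequence is fast. In the second case $f_k<0$. For $j=j_l$ we have $v^i=e_1$ on $E_l$, and therefore

$$\max_{i\in E_l}h_i=0<h_{j+1},\qquad \max_{i\in F_l}f_i=f_j<2s_j^2<f_{j+1}.$$

So $z_{j_l+1}$ is rejected for every $l$, a contradiction. □

For a set $D\subseteq\mathbb N$ of lags, let $\mathcal R_D$ be the rule whose clauses have $E=F=\{j-\ell,j\}$, with $\ell\in D$ and $j>\ell$.

**Theorem 4.** *Let $\mathcal R$ be anchored and avoid the Maratos effect. If it creates at most $r$ clauses at each time, then $\chi\le r+1$. If it has memory $M$, then $\chi\le M$. In either case statement (b) of Theorem 2 fails. Both bounds are attained by $\mathcal R_{\{1,\dots,r\}}$, with $M=r+1$.*

*Proof.* Take $N$ from Lemma 7. For each $N$-late clause $(j,E,F)$, choose a partner $i<j$ in $E\cap F$. Each $j$ has at most $r$ partners in the first case and at most $M-1$ in the second. Color the indices in increasing order, giving each a color different from those of its partners. This needs at most $r+1$ or $M$ colors, respectively. For a clause with partner $i$,

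$$\min_Ec\le\min\{c(i),c(j)\}<\max\{c(i),c(j)\}\le\max_Fc,$$

so $c$ is a coloring.

The rule $\mathcal R_{\{1,\dots,r\}}$ avoids the Maratos effect by Lemma 6. Its colorings must take distinct values on any $r+1$ consecutive large indices. □

*Remark 3.* Anchoring cannot be omitted. The delayed rule $E=F=\{j-1\}$, $j\ge2$, has $\chi=\infty$, and the proof of Lemma 6 shows that it avoids the Maratos effect. It postpones each comparison by one step, as the watchdog technique [1] does.

Theorem 4 also depends on the windows being fixed in advance. Consider the following *random rule*. After $z_j$ is recorded, draw a lag $\ell_j$ with $P(\ell_j=\ell)=2^{-\ell}$, $\ell\in\mathbb N$, independently of the whole past. If $\ell_j<j$, create the single clause with $E=F=\{j-\ell_j,j\}$. Later entries may depend on all lags already drawn.

**Theorem 5.** *Every realization of the random rule is anchored and avoids the Maratos effect. With probability one, if the recorded entries form an admissible sequence, then $\liminf h_j=0$. If Algorithm A uses this rule, then with probability one an infinite run satisfying Assumptions 1–3 has a KKT accumulation point.*

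*Proof.* The first statement follows from Lemma 6.

Let $\mathcal G_j$ be the $\sigma$-field of the history just before $\ell_j$ is drawn. If only finitely many entries are recorded, continue with dummy entries $(0,0)$ and further independent lags. We use Lévy's form of the Borel–Cantelli lemma [3]: for events $B_j\in\mathcal G_{j+1}$, almost surely $B_j$ occurs infinitely often if and only if $\sum_jP(B_j\mid\mathcal G_j)=\infty$.

Fix a rational $a>0$ and $q\in\mathbb N$. Call a lag $\ell\le\min\{q,j-1\}$ *matching at $j$* if $h_{j-\ell}$ and $h_j$ lie in the same interval $(\beta^{l+1}a,\beta^la]$, $0\le l<q$. Let $A_j\in\mathcal G_j$ be the event that a matching lag exists, and let $B_j$ be the event that $\ell_j$ is matching. On $A_j$ we have $P(B_j\mid\mathcal G_j)\ge2^{-q}$. Hence, almost surely and simultaneously for all $a$ and $q$, if $A_j$ occurs infinitely often then so does $B_j$.

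Suppose that such an outcome gives an admissible sequence with $\liminf h_j>0$. Choose a rational $a$ and an integer $q$ satisfying (3.1). Among $q+1$ consecutive large indices, two have violations in the same interval. So $A_j$, and therefore $B_j$, occurs infinitely often. The map $c$ of Lemma 2 is then constant on the windows of arbitrarily late clauses. This contradicts Lemma 2 for the realized rule.

The last statement follows from the proof of Theorem 2, which uses $\chi=\infty$ only to obtain $\liminf h_j=0$. □

## 5. Examples

We first examine Algorithm 1 of [17]. Coloring by parity shows that its rule has $\chi=2$. By Theorem 1, the best bound that its filter can give is $\liminf h_k\le(1-\gamma)\limsup h_k$, where $\gamma=10^{-4}$ in the reported experiments. We show that the QP-free directions do not make up for this.

For a single violated constraint, that algorithm solves

$$H_kd+\lambda\nabla g(x^k)=-\nabla f(x^k),\qquad \mu_k\nabla g(x^k)^Td+\lambda g(x^k)=-\xi. \tag{5.1}$$

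Here $\mu_k=\theta_k+\max\{\lambda^{k-1,0},0\}$, and $\theta_k$ equals either $\nu\lambda^{k-1,0}$ or a constant $\theta$. The choice $\xi=0$ gives $(d^{k,0},\lambda^{k,0})$. When $\lambda^{k,0}\ge0$, the choice

$$\xi=(1-\rho)\mu_k\|d^{k,0}\|^\omega-\rho\theta_kg(x^k)$$

gives $d^{k,1}$. If $x^k+d^{k,1}$ is acceptable, it becomes $x^{k+1}$. We take the reported values $\gamma=10^{-4}$, $\nu=\rho=1/2$, $\omega=5/2$ and $h_{\max}=10^6$, together with $\theta=1/2$ and $\lambda^{0,0}=1$.

**Theorem 6.** *There is a strongly convex $\phi\in C^\infty(R)$ with the following property. Apply Algorithm 1 of [17], with these parameters, any $M\ge2$ and exact Lagrangian Hessians, to*

$$\min y\quad\text{subject to}\quad g(u,y)=\phi(u)-y\le0 .$$

*For a nonempty open set of starting points, Assumptions 1–4 of [17] hold, every full step is accepted even if all old clauses are retained, and $h(x^k)\ge1/500$ for all $k$.*

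*Proof.* Let $\delta=1/100$, $P(u)=(u-\delta)^2+4\delta^2$ and $Q(u)=2(u+\delta)^2$. Take a smooth convex function $\eta$ with $\eta(s)=|s|$ for $|s|\ge\delta^2$, and put

$$\phi=\tfrac12\big(P+Q+\eta(P-Q)\big).$$

Since $|\eta'|\le1$ and $\eta''\ge0$, we have $\phi''\ge2$. Also $\phi=P$ near $-\delta$, $\phi=Q$ near $\delta$, and $\phi(\pm\delta)=8\delta^2$.

Start at $x^1=(-\delta,-22\delta^2)$ and write $w_k=g(x^k)/\delta^2$, so that $w_1=30$. With $H_k=\operatorname{diag}(\phi''(u^k),0)$, system (5.1) has a unique solution for each $\xi$. It has $\lambda=1$ and $d_u=-\phi'(u^k)/\phi''(u^k)$. By induction, $H_k$ is the exact Hessian, $\theta_k=1/2$ and $\mu_k=3/2$, and full steps give $u^k=(-1)^k\delta$.

The second equation of (5.1) gives

$$\nabla g(x^k)^Td^{k,1}=-\tfrac12g(x^k)-\tfrac12\|d^{k,0}\|^{5/2}.$$

The linearization error of $\phi$ is $8\delta^2$ for odd $k$ and $16\delta^2$ for even $k$. With $\zeta_k=\|d^{k,0}\|^{5/2}/(2\delta^2)$, we obtain

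$$w_{k+1}=\begin{cases}w_k/2+8-\zeta_k,&k\text{ odd};\\ w_k/2+16-\zeta_k,&k\text{ even}.\end{cases}$$

The second component of $d^{k,0}$ is $(2w_k/3-8)\delta^2$ for odd $k$ and $(2w_k/3-16)\delta^2$ for even $k$. So $0<w_k\le30$ implies $\|d^{k,0}\|\le2.01\delta$ and $0\le\zeta_k<0.3$. Hence $w_2\in[22.7,23]$, and by induction

$$w_k\in[20,24]\ \text{ for even }k,\qquad w_k\in[25,28]\ \text{ for odd }k\ge3 .$$

We check that these steps are accepted. The entries are $z_k=\delta^2(w_k,8-w_k)$. A clause whose window contains the index $1$ is passed because $28\le\beta w_1$. Every other window contains an even index and an odd index greater than $1$. Since $24\le25\beta$, even iterates satisfy the first inequality of (2.1) and odd iterates satisfy the second.

If $x^1$ is perturbed slightly, then $u^2=\delta$ still holds exactly, while $w_1\ge29$ and $w_2\in[20,24]$. The rest of the argument is unchanged.

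Finally, the iterates are bounded, the data are smooth, and $\nabla g$ never vanishes. If $\nabla g(x^k)^Td=0$, then $d^TH_kd\ge2d_u^2\ge\|d\|^2$, because $|\phi'(u^k)|\le1$. These facts give Assumptions 1–4 of [17]. Moreover $h(x^k)\ge20\delta^2=1/500$. □

All accumulation points of these runs are infeasible. Thus Lemma 7 and Theorem 1 of [17] do not hold as stated. The example has no bearing on the numerical results of that paper, which use damped BFGS matrices.

Table 1 collects the consequences of Sections 3 and 4 for several rules. Its columns have the following meanings.

- $\chi$: the chromatic number. Algorithm A is globally convergent in the sense of Theorem 2 exactly when it is infinite.
- Limit: whether $h_k\to0$ along all admissible sequences.
- Fast: whether the rule avoids the Maratos effect in the sense of Definition 5.

**Table 1.** Guarantees of some rules

| Rule | $\chi$ | Limit | Fast |
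|---|---|---|---|
| $E=F=\{j\}$ (monotone filter) | $\infty$ | yes | no |
| $E=T_j$, $F=\{j\}$, $M\ge2$ | $\infty$ | yes | no |
| $E=\{j\}$, $F=T_j$, $M\ge2$ | $\infty$ | no | no |
| $E=F=T_j$, $M\ge2$ (filter of [17]) | $2$ | no | yes |
| $\mathcal R_D$, $D=\{1,\dots,r\}$ | $r+1$ | no | yes |
| $\mathcal R_D$, $D$ lacunary | finite | no | yes |
| $\mathcal R_D$, $D=\{1,4,9,\dots\}$ | $\infty$ | no | yes |
| Counting test of [15], $M\ge1$ | $\infty$ | yes | yes |

Two rows rest on known theorems. A set $D=\{\ell_1<\ell_2<\dots\}$ is lacunary if $\inf\ell_{i+1}/\ell_i>1$. Katznelson [11] proved that the graph joining integers whose difference lies in such a set has finite chromatic number. Furstenberg [6] and Sárközy [14] proved that every set of positive upper density contains two numbers that differ by a nonzero square. Applied to a color class, this gives $\chi=\infty$ for square lags. The squares have density zero, so an infinite set without square differences can be chosen greedily. By Theorem 1(c), square lags therefore do not force $h_k\to0$. The other entries follow from the definitions, Theorems 1, 3 and 4, and Lemmas 6 and 7.

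The table shows that unbounded memory alone does not restore convergence. Algorithm A is globally convergent with the lags $1,4,9,16,\dots$, but not with the lags $1,2,4,8,\dots$.
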